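\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{A Short Proof of the Probabilistic Convergence Bounds for Strong Type II Pulse Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nishimura and Friedman gave lower bounds on the probability that pulse coupled oscillators synchronize on a strongly connected aperiodic graph. Their setting has independent initial phases, no pulses initially in transit, and a common positive delay shorter than half the inhibitory part of the cycle. We give a short, self-contained proof of both of their bounds. One concerns strong firing oscillators with uniform phases. The other concerns strong Type II oscillators that reset or fire after $k$ pulses, when each expects more than $k-1$ predecessors to start near firing. Two observations about a single oscillator account for all of the dynamics, and local convergence reduces to one inequality applied along one walk. The proof also repairs a correlation step in the original argument and slightly sharpens the strong firing bound.
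\end{abstract}

\maketitle

Pulse coupled oscillators (PCOs) interact only through brief signals, and serve as models of fireflies, cardiac pacemaker cells and clocks in wireless networks \cite{MS,Hong}. Proving that they synchronize is difficult when the signals are delayed and the network is irregular. Guarantees in that setting have been obtained locally when inputs are normalized \cite{Timme}, and globally when pulses are emitted at random \cite{Klinglmayr}.

Another source of guarantees is a Type II phase response curve (PRC), which holds an oscillator back early in its cycle and pushes it forward late in the cycle. Nishimura and Friedman introduced the strong Type II (STII) curves, for which phases lying in a critical range synchronize in finite time \cite{NF11}. They then showed that random phases are likely to reach this range once the indegrees are of order $\ln n$ \cite{NF12}. A bound of the same kind was later used for oscillators with adjustable frequencies \cite{N14}. Our subject is the pair of product bounds that form the main result of \cite{NF12}.

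The existing proof is spread over two papers. The local theorem is outlined in \cite{NF11} through the time $1+\tau$ map, where $\tau$ is the delay. One argument shows that the range of phases does not grow, and another, in two cases, that a lagging oscillator makes its successors lag; several of the verifications are left to the reader. The passage from random phases to the critical range is a further analysis in \cite{NF12}, and the product form of its strong firing bound rests on a positive correlation that can fail, as we show below.

We keep two ideas from these papers: lag spreads along edges \cite{NF11}, and the oscillators that fire first should dominate the graph \cite{NF12}. The simplification comes from recording each oscillator by the time at which its cycle appears to have begun. Two observations about this variable give both the entry into the critical range and the convergence inside it, and the separate arguments of \cite{NF11} become the single inequality (\ref{round}). No result about oscillators is assumed. We use only the inequalities of Harris and Chernoff and a standard fact about aperiodic graphs.

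The model is as follows. Let $G$ be a strongly connected aperiodic directed graph on $n\ge2$ nodes, without loops or repeated edges, and let $d_i$ be the indegree of $i$. The phase $\phi_i$ grows at unit rate. On reaching $1$ the oscillator fires and returns to $0$, and its pulse reaches each successor after a delay $\tau>0$. A pulse from $j$ that finds $i$ at phase $x$ moves it to $\max(0,x+f_{ji}(x))$, and $i$ fires at once if this is at least $1$. Simultaneous pulses are processed one at a time, in any order, and $\phi_i(t)\in[0,1)$ denotes the phase after all events at time $t$. No pulses are in transit at time $0$. Every PRC is STII, meaning that for common constants $B\in(2\tau,1)$ and $\kappa>0$,
\begin{equation}\label{stii}
\begin{aligned}
f_{ji}(x)&\le-\min(x,\tau+\kappa) &&\text{for } x<B,\\
f_{ji}(x)&\ge0 &&\text{for } x\ge B.
\end{aligned}
\end{equation}
Put $s=\max(B,1-B+2\tau)$ and $w=1-s$, so that $B>2\tau$ says exactly that $w>0$. The critical range is
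\[
\rho=w+\tau=\min(B-\tau,\,1-B+\tau).
\]

Our aim is to bound the probability $P_f(G)$ that all phases agree from some finite time onward. The strong firing (SF) curve equals $-x$ for $x<B$ and $1-x$ for $x\ge B$. We prove that \emph{for SF oscillators with independent uniform initial phases,}
\begin{align}
P_{SF}(G)&\ge\prod_{i=1}^n\left[1-(s-\tau)s^{d_i}-\tau(s-\tau)^{d_i}\right]\nonumber\\
&\ge\prod_{i=1}^n\left(1-s^{d_i+1}\right).\label{sf}
\end{align}
The second line is the bound of \cite{NF12}. Its counterpart for weaker curves is (\ref{general}) below.

To begin, set $u_i(t)=t-\phi_i(t)$. This quantity is constant between events, never exceeds $t$, and equals $t$ when $i$ fires. Left alone, $i$ would next fire at $y_i=u_i+1$, which we call its due time.

The first observation concerns the start of a cycle. \emph{(I) Once $u_i\ge a$, oscillator $i$ does not fire again before time $a+B$. Until then $u_i$ does not decrease, and a pulse arriving at time $t$ raises it to at least $\min(t,u_i+\tau+\kappa)$.} Indeed, while $u_i\ge a$ and $t<a+B$ the phase $t-u_i$ is below $B$. The first line of (\ref{stii}) then gives the stated jump, which preserves $u_i\ge a$.

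The second concerns the end of a cycle. \emph{(II) If no pulse is in transit and $a$ is the earliest due time, then an oscillator due at $y<a+\rho$ next fires at a time in $[\min(y,a+\tau),\,y]$.} No pulse arrives before $a+\tau$, which settles the case $y\le a+\tau$. Otherwise the phase has by then reached $1-(y-a-\tau)>1-\rho+\tau\ge B$, so pulses can only hasten the firing.

These observations yield local convergence: \emph{if no pulse is in transit and the due times differ by less than $\rho$, the system synchronizes in finite time.} Let $a$ and $b$ be the least and greatest due times. By (II), each $i$ fires at some time $t_i\in[\min(y_i,a+\tau),b]$, after which $u_i\ge t_i\ge a$. Since $b+\tau<a+B$, (I) applies through time $b+\tau$. Hence nobody fires twice, and at $b+\tau$ there is again no pulse in transit. For every edge $j\to i$,
\begin{equation}\label{edge}
\min(t_j+\tau,\,t_i+\tau+\kappa)\le u_i(b+\tau)\le b+\tau .
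\end{equation}
Here the lower bound comes from $t_i\ge t_j+\tau$ if the pulse of $j$ is received before $i$ fires, and from (I) if it is received afterwards. With $\delta=\min(\tau,\kappa)$, the new due times $y_i'$ therefore satisfy
\begin{equation}\label{round}
\min(y_j,\,a+\delta)\le y_i'-(1+\tau)\le b\qquad(j\to i).
\end{equation}

Every node has a predecessor, so the numbers $y_i'-(1+\tau)$ lie in $[a,b]$ and the argument repeats. Let $a_r$ and $b_r$ be the least and greatest due times after $r$ rounds, minus $r(1+\tau)$. Then $a_r$ is nondecreasing and $b_r$ is nonincreasing. In a strongly connected aperiodic graph there is an $N$ such that every ordered pair of nodes is joined by a walk of length exactly $N$ \cite{Seneta}. Apply (\ref{round}), one edge per round, along such a walk from a latest oscillator of round $r$ to an earliest one of round $r+N$. This gives
\[
a_{r+N}\ge\min(b_r,\,a_r+\delta).
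\]
As $a_r$ is bounded, some $r$ has $a_{r+N}<a_r+\delta$, and then $a_{r+N}\ge b_r\ge b_{r+N}$. All due times are now equal. From here on the oscillators fire together and are reset together a time $\tau$ later, which is synchrony.

The same observations give a test for entering the critical range: \emph{the system synchronizes if}
\begin{equation}\label{test}
u_i(\rho)>0\quad\text{and}\quad u_i(\rho+\tau)>\tau\quad\text{for all } i.
\end{equation}
Since $\rho+\tau\le B$, the first condition and (I) rule out firing in $(\rho,\rho+\tau]$, so no pulse is in transit at time $\rho+\tau$. By the second, all $u_i$ then lie in $(\tau,\rho+\tau]$, and local convergence applies. To use the test, write $x_i=1-\phi_i(0)>0$ for the initial due times. By (II), \emph{an oscillator with $x_i<\rho$ fires in $(0,x_i]$, and does so after time $\tau$ if $x_i>\tau$.}

Consider first SF oscillators. For them each firing and each received pulse is a reset, setting $u_i$ to the current time. So (\ref{test}) asks only that each oscillator have a reset in $(0,\rho]$ and a reset, possibly the same one, in $(\tau,\rho+\tau]$. Let $A_i$ be the event that at least one of the following holds:
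\begin{enumerate}
\item[(a)] some predecessor $j$ of $i$ has $x_j<w$;
\item[(b)] $\tau<x_i<\rho$;
\item[(c)] $x_i<\rho$, and some predecessor $j$ has $x_j<\rho$.
\end{enumerate}
Under (a), $i$ receives a pulse in $(\tau,\rho)$. Under (b), it fires in $(\tau,\rho)$. Under (c), it fires in $(0,\rho)$ and receives a pulse in $(\tau,\rho+\tau)$. Thus $P_{SF}(G)\ge P(\bigcap_iA_i)$.

The event $A_i$ fails in exactly two ways: $x_i\ge\rho$ and all predecessors have $x_j\ge w$, or $x_i\le\tau$ and all predecessors have $x_j\ge\rho$. As $1-\rho=s-\tau$,
\begin{equation}\label{single}
1-P(A_i)=(s-\tau)s^{d_i}+\tau(s-\tau)^{d_i}\le s^{d_i+1}.
\end{equation}
This already gives $P_{SF}(G)\ge1-\sum_is^{d_i+1}$.

For the product we use Harris's inequality \cite{Harris,EPW}: if $g_1,\dots,g_n$ are bounded, nonnegative and coordinatewise nondecreasing functions of finitely many independent real random variables, then $E\prod_ig_i\ge\prod_iEg_i$. Let $D=\{j:x_j<w\}$ and $g_i(D)=P(A_i\mid D)$. We claim that
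\begin{equation}\label{harris}
P\Big(\bigcap_iA_i\Big)\ge E\prod_ig_i(D)\ge\prod_iP(A_i).
\end{equation}
For the first step, give $j$ rank $0$ if $x_j\ge\rho$, rank $1$ if $x_j\le\tau$, and rank $2$ otherwise. Given $D$, the ranks are independent, (a) is decided, and (b) and (c) are increasing in the ranks. So Harris's inequality applies conditionally on $D$.

For the second step, nodes belong to $D$ independently, so it suffices that $g_i$ be nondecreasing in $D$. If $D$ contains a predecessor of $i$ then $g_i=1$. Otherwise $g_i$ depends only on whether $i\in D$. A node $j$ outside $D$ has $x_j<\rho$ with conditional probability $\tau/s$. When $i\notin D$, the event $A_i$ requires this of $i$, so $g_i\le\tau/s$. When $i\in D$, it is enough by (c) that this hold for one chosen predecessor, so $g_i\ge\tau/s$. This proves (\ref{harris}), which with (\ref{single}) proves (\ref{sf}).

Alternative (c) is what makes the product valid. The events used in \cite{NF12} ask for a reset in $[\tau,\rho]$, and when $w\le\tau$ they amount almost surely to ``(a) or (b)''. Take the cycle $1\to2\to\dots\to n\to1$ with the extra edge $n-1\to1$. If all those events occur and $l$ is the last node violating (b), then working backwards forces $x_j<w$ for every $j<l$. Their intersection thus has probability at most $w^n+nw^{n-1}$. For large $n$ this is less than $\prod_i(1-s^{d_i+1})$, which is at least $(3w/2)^n$ because $s\ge1/2$. The union bound in \cite{NF12} is not affected.

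The consequences for network density are immediate. Indegrees of at least $\ln[n/(1-p)]/\ln(1/s)$ give $P_{SF}(G)>p$. If $G$ is random and each indegree is binomial with parameters $n-1$ and $\hat p$, as in an Erd\H{o}s--R\'enyi graph or a random geometric graph on a torus, then
\[
E\sum_is^{d_i+1}=ns(1-w\hat p)^{n-1}.
\]
So for $\hat p\ge c\ln(n)/n$ with fixed $c>1/w$, the probability that $G$ is strongly connected and aperiodic and yet fails to synchronize tends to $0$.

We turn next to the class $STII_{k,\eta}$ of \cite{NF12}, where $0\le\eta<w$. An STII oscillator belongs to it if, for some $1\le h\le k$, it has two properties in every time window $(t,t+w-\eta]$. First, receiving $h$ pulses at phases below $B$ leaves its phase below $w-\eta$ at the end of the window. Second, receiving $k-h+1$ pulses at phases at least $B$ makes it fire in $(t,t+w]$. Let all oscillators be of this class, and let the initial phases be independent with arbitrary distributions. Call $j$ ready if $\phi_j(0)\ge s+\eta$, that is, if $x_j\le w-\eta$. Let $X_i$ count the ready predecessors of $i$, and put $\mu_i=EX_i$. For uniform phases, $\mu_i=(w-\eta)d_i$.

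If $X_i\ge k$, then $i$ receives at least $k$ pulses in $(\tau,\tau+w-\eta]$, and by pigeonhole one of the two properties takes effect. Either one gives $u_i>\tau$ by time $\rho$, and (I) preserves this through time $\rho+\tau$. Hence (\ref{test}) holds when every $X_i\ge k$. These events are increasing in the independent indicators of readiness, so Harris's inequality gives $P_f(G)\ge\prod_iP(X_i\ge k)$. Chernoff's inequality states that a sum $X$ of independent indicators with mean $\mu>0$ has $P(X\le\mu-\lambda)\le e^{-\lambda^2/(2\mu)}$ for $\lambda\ge0$ \cite{JLR}. Therefore, \emph{for $STII_{k,\eta}$ oscillators with independent initial phases and all $\mu_i>k-1$,}
\begin{equation}\label{general}
P_f(G)\ge\prod_{i=1}^n\left(1-e^{-(\mu_i-k+1)^2/(2\mu_i)}\right).
\end{equation}

This is the second bound of \cite{NF12}, where $\mu_i$ is written $q_id_i$ and the lower bound on it is left implicit. The square is printed there as $(\mu_i-k-1)^2$, evidently for $(\mu_i-(k-1))^2$; for $\mu_i\ge k$ the printed form also follows from (\ref{general}). With $c_n=\ln[n/(1-p)]$, we obtain $P_f(G)\ge p$ whenever every $\mu_i\ge k-1+c_n+\sqrt{c_n^2+2(k-1)c_n}$.

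Finally, the argument extends to weighted edges under the condition announced in \cite{NF11}. Suppose that a pulse along $j\to i$ is only known to lower a phase $x<B$ by at least $\min(x,c_{ji})$, where $c_{ji}>0$ and $\sum_jc_{ji}>\tau$. Choose $\delta>0$ no larger than $\tau$, any $c_{ji}$, or any $\sum_jc_{ji}-\tau$. Only the lower bound in (\ref{edge}) used the size of the jump in (I). Call a pulse spent if it is received before $i$ fires or if it resets $i$. Any other pulse raises $u_i$ by at least its weight. If no pulse is spent, the round ends with $u_i\ge a+\tau+\delta$. If the pulse of $j$ or a later one is spent, it ends with $u_i\ge t_j+\tau$. If only earlier ones are spent, it ends with $u_i\ge a+\tau+c_{ji}$. So (\ref{round}) holds, and with it (\ref{general}), where $X_i$ may count just a set of predecessors whose pulses have the two defining properties. We do not claim the borderline case $\sum_jc_{ji}=\tau$ allowed in a closing remark of \cite{NF12}, since local convergence can fail there. On an undirected triangle with SF responses capped at $\tau/2$, an oscillator slightly ahead of two synchronized ones keeps its lead forever.

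In summary, both product bounds follow from two facts about a single STII oscillator: one that is nearly due cannot be stopped from firing, and one that has just restarted can only be delayed. These give the inequality (\ref{round}), which forces synchrony along a single walk, and the test (\ref{test}), which turns the probability of synchrony into a question about the initial phases of each node and its predecessors.

\end{document}
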